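# STRONG CONVERGENCE UNDER DISCRETIZATION FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS OF QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when strong convergence of viscosity approximation survives if only finite-dimensional sections of the data are available. The data are a demiclosed quasi-nonexpansive mapping and a monotone equilibrium bifunction with a common solution, on a closed convex subset $C$ of a separable Hilbert space. The bifunction satisfies the usual conditions and a Lipschitz condition in its second variable. We first give a refinement condition, sharp for Galerkin subspaces, under which the Galerkin form of the Li–Sun–Zhou iteration converges strongly. We then consider all deterministic methods that read sections on adaptively chosen finite-dimensional subspaces. Suppose the viscosity solution is known to lie in an analytic set. Then some such method always converges to a solution, even weakly, if and only if that set is covered by countably many compact sets. In that case the suitably refined Galerkin iteration converges strongly. For bounded $C$, the least asymptotic distance to the solution set that such a method can guarantee is exactly half the Hausdorff measure of noncompactness of $C$. The same value holds for nonexpansive self-mappings of $C$.

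*Key words:* equilibrium problem, quasi-nonexpansive mapping, viscosity approximation, Galerkin method, measure of noncompactness.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real, separable, infinite-dimensional Hilbert space $H$. A bifunction $\phi:C\times C\to\mathbb R$ defines an equilibrium problem with solution set
$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
The choice $\phi(x,y)=\langle Ax,y-x\rangle$ gives a variational inequality, and $\phi(x,y)=\Phi(y)-\Phi(x)$ gives a minimization problem.

Write $F(T)$ for the fixed point set of $T:C\to H$. The mapping $T$ is *quasi-nonexpansive* if $\|Tx-v\|\le\|x-v\|$ for $x\in C$ and $v\in F(T)$. It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. Put $T_\omega=(1-\omega)I+\omega T$.

The viscosity method is due to Moudafi [12]. Takahashi and Takahashi [17] combined it with equilibrium problems, and Maingé [11] extended it to quasi-nonexpansive mappings. In 2013, Li, Sun and Zhou joined these two developments. Conditions (A1)–(A4) are recalled in Section 2.

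**Theorem 1.1** ([10]). *Let $\phi$ satisfy (A1)–(A4), let $T:C\to H$ be quasi-nonexpansive and demiclosed, and suppose that $\Omega=F(T)\cap EP(\phi)\neq\emptyset$. Let $f$ be a contraction of $H$ and $\omega\in(0,1)$. Define $u_n\in C$ and $x_{n+1}$ by*
$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad y\in C,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega u_n.\end{cases}\tag{1.1}$$
*If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$, then $x_n$ and $u_n$ converge strongly to the unique point $z=P_\Omega f(z)$.*

We call $z$ the *viscosity solution*. Strong and weak convergence differ only in infinite dimension, where neither line of (1.1) can usually be carried out exactly. Inexact anchored methods [6, 19] allow errors that are summable or of order $o(\alpha_n)$. But finitely many coordinates of $Tu_n$ do not reveal the size of the remaining ones, so a computation cannot simply enforce such a hypothesis. We therefore ask whether Theorem 1.1 can be realized by finite-dimensional computations at all.

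The natural candidate is the following. Let $C_1\subset C_2\subset\cdots\subset C$ be nonempty finite-dimensional closed convex sets whose union is dense in $C$, and put $Q_n=P_{C_n}$. Starting from $x_1\in C_1$, define $u_n\in C_n$ and $x_{n+1}$ by
$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad y\in C_n,\\ x_{n+1}=Q_n\big(\alpha_nf(x_n)+(1-\alpha_n)T_\omega u_n\big).\end{cases}\tag{1.2}$$
Throughout, we assume
$$\omega,\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\inf r_n\le\sup r_n<\infty.\tag{1.3}$$

We compare (1.2) with every method that uses information of the same kind. The *section* of $(T,\phi)$ on a finite-dimensional subspace $W$ consists of the mapping $P_WT$ on $C\cap W$ and the restriction of $\phi$ to $(C\cap W)^2$. A *section method* is a deterministic rule that knows $C$ and $f$. At step $n$ it chooses a finite-dimensional subspace $W_n$ in the light of the earlier sections, receives the whole section on $W_n$, and outputs a point $\xi_n\in H$. No continuity, computability or memory restriction is imposed. This includes (1.2), and every deterministic algorithm that reads finitely many numbers $\langle Tx,v\rangle$ and $\phi(x,y)$ per step.

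For data as in Theorem 1.1, with an additional Lipschitz condition (A5) on $\phi$, we prove three results.

1. The iteration (1.2) converges strongly under a condition on the distances $d(z,C_n)$ alone. For Galerkin subspaces the condition cannot be weakened (Theorem 3.1).
2. Suppose $z$ is known to lie in an analytic set $Z$, for instance a Borel set. A section method that always converges to a solution, even weakly, exists exactly when $Z$ is covered by countably many compact sets. In that case (1.2), with a refinement fixed in advance, converges strongly (Theorem 3.2).
3. For bounded $C$, the best bound on $\limsup d(\xi_n,\Omega)$ that a section method can guarantee is $\chi(C)/2$, where $\chi$ is the Hausdorff measure of noncompactness (Theorem 3.3).

Thus Theorem 1.1 needs no compactness, but every discretization of it by sections does. On the unit ball, the constant output $0$ has error at most $1$, and unlimited refinement improves this guarantee only to $1/2$.

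The closest earlier work concerns linear and ill-posed equations. Compact a priori information as a sufficient condition for stability goes back to Tikhonov [18]. Rules coupling regularization with discretization are given in [1, 15]. Seidman [16] showed that least-squares projection can diverge for exact data, and Bakushinskii [2] showed that regularization cannot in general dispense with the noise level. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [4] proved that no algorithm reading matrix entries solves all boundedly invertible systems on $\ell^2$ in a single limit.

Our lower bounds borrow from [4] and [13] the idea of repeatedly changing the data where an algorithm has not looked. Here the changes must preserve convexity and nonexpansiveness, and must keep the solution in a prescribed set. Complexity bounds such as [14] concern a different model, in which the entire vector $Tx$ is returned. Our lower bounds do not apply to methods supplied with further information, such as the error estimators used in [7].

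## 2. Preliminaries

We use the following conditions on $\phi$.

(A1) $\phi(x,x)=0$ for $x\in C$.

(A2) $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$.

(A3) $\limsup_{t\downarrow0}\phi(tv+(1-t)x,y)\le\phi(x,y)$ for $x,y,v\in C$.

(A4) Each $\phi(x,\cdot)$ is convex and lower semicontinuous.

(A5) For each $v\in C$ there is $L_v\ge0$ such that
$$\phi(x,y)\le\phi(x,v)+L_v(1+\|x\|)\|y-v\|\qquad(x,y\in C,\ \|y-v\|\le1).$$

Condition (A5) holds for variational inequalities with an operator of at most linear growth, and for the minimization of a function that is Lipschitz on bounded sets.

A *problem* is a triple $(T,\phi,f)$ in which $T:C\to H$ is quasi-nonexpansive and demiclosed, $\phi$ satisfies (A1)–(A5), $\Omega\ne\emptyset$, and $f:H\to H$ is a contraction with constant $\rho\in[0,1)$. The set $\Omega$ is closed and convex, and the viscosity solution satisfies
$$\langle f(z)-z,v-z\rangle\le0\qquad(v\in\Omega).\tag{2.1}$$

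**Lemma 2.1** ([5, 8]). *Let $\phi$ satisfy (A1)–(A4) on a nonempty closed convex set $D$. For $x\in H$ and $r>0$ there is exactly one $u\in D$ such that $\phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in D$. A point $w\in D$ solves the equilibrium problem on $D$ if and only if $\phi(y,w)\le0$ for all $y\in D$.*

In particular, (1.2) is well defined.

**Lemma 2.2** ([19], applied to positive parts). *Suppose real numbers satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\mu_n$ and $\lambda_n\in(0,1)$ for large $n$. If $\sum\lambda_n=\infty$ and $\limsup\mu_n\le0$, then $\limsup s_n\le0$.*

A subset of $H$ is *analytic* if it is a continuous image of a complete separable metric space.

**Lemma 2.3** (Kechris and Saint Raymond; see [9, Section 21]). *If an analytic set $Z\subset H$ is not covered by countably many compact subsets of $H$, then it contains a set that is closed in $H$ and homeomorphic to $\mathbb N^{\mathbb N}$.*

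The next lemma collects the estimates for (1.2). The letter $M$ denotes constants independent of $n$, which may change from line to line.

**Lemma 2.4.** *Apply (1.2) to a problem. Let $\nu=1$, or let $\nu=2$ and $\phi=0$. Put*
$$\delta_n=d(z,C_n),\qquad \sigma_n=\|x_n-u_n\|^2+\tfrac12\omega(1-\omega)\|u_n-Tu_n\|^2.$$
*There are $z_n\in C_n$ with $d_n=\|z_n-z\|\downarrow0$ for which the following hold, where $\Gamma_n=\|x_n-z_n\|^2$ and $\theta_n=\delta_n^\nu+d_n-d_{n+1}$.*

(i) *For large $n$,*
$$1+\Gamma_{n+1}\le\big(1-(1-\rho)\alpha_n+M\theta_n\big)(1+\Gamma_n)+M\alpha_n.$$

(ii) *If $\{x_n\}$ is bounded, then for large $n$,*
$$\Gamma_{n+1}\le\big(1-2(1-\rho)\alpha_n\big)\Gamma_n-\tfrac12\sigma_n+2\alpha_n\langle f(z)-z,x_n-z\rangle+M\alpha_n(\alpha_n+d_n)+M\theta_n.$$

(iii) *If $x_n\rightharpoonup w$ and $\sigma_n\to0$ along a subsequence, then $w\in\Omega$.*

*Proof.* Let $z_1=Q_1z$. Put $z_{n+1}=z_n$ if $d_n\le2\delta_{n+1}$, and $z_{n+1}=Q_{n+1}z$ otherwise. Each change more than halves the distance to $z$, so
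$$d_n\le2\delta_n,\qquad\|z_{n+1}-z_n\|\le3(d_n-d_{n+1}).\tag{2.2}$$
Consider only $n$ with $d_n\le1$. Since $\phi(u_n,z)\le0$, the choice $y=z_n$ in (1.2) and (A5) give
$$\|u_n-z_n\|^2\le\Gamma_n-\|x_n-u_n\|^2+2r_nL_z(1+\|u_n\|)d_n.$$
This implies $1+\|u_n\|\le M(1+\Gamma_n)$. When $\phi=0$ we take $L_z=0$.

Put $g_n=Tu_n-u_n$ and $v_n=T_\omega u_n$. Quasi-nonexpansiveness gives $2\langle g_n,u_n-z\rangle\le-\|g_n\|^2$. Hence
$$\|v_n-z_n\|^2\le\|u_n-z_n\|^2-\omega(1-\omega)\|g_n\|^2+2\omega\|g_n\|d_n.$$
The last term is at most $\frac12\omega(1-\omega)\|g_n\|^2+\frac{2\omega}{1-\omega}d_n^2$. Therefore
$$\|v_n-z_n\|^2\le\Gamma_n-\sigma_n+M(1+\Gamma_n)\delta_n^\nu.\tag{2.3}$$

Let $w_n=\alpha_nf(x_n)+(1-\alpha_n)v_n$. Since
$$\|f(x_n)-z_n\|^2\le\rho\Gamma_n+\frac{\|f(z_n)-z_n\|^2}{1-\rho},$$
convexity gives
$$\|w_n-z_n\|^2\le\big(1-(1-\rho)\alpha_n\big)\Gamma_n+M\alpha_n+M(1+\Gamma_n)\delta_n^\nu.$$
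As $\|x_{n+1}-z_n\|\le\|w_n-z_n\|$, it follows from (2.2) that
$$\Gamma_{n+1}\le\|w_n-z_n\|^2+M(1+\Gamma_n)(d_n-d_{n+1}).\tag{2.4}$$
This proves (i).

If $\{x_n\}$ is bounded, so are $\{u_n\}$ and $\{v_n\}$, and
$$\|w_n-z_n\|^2\le\|v_n-z_n\|^2+2\alpha_n\langle f(x_n)-v_n,v_n-z_n\rangle+M\alpha_n^2.$$
Since $\|v_n-x_n\|\le M\sqrt{\sigma_n}$, the inner product is at most
$$\langle f(x_n)-x_n,x_n-z\rangle+M(\sqrt{\sigma_n}+d_n)\le-(1-\rho)\Gamma_n+\langle f(z)-z,x_n-z\rangle+M(\sqrt{\sigma_n}+d_n).$$
A constant multiple of $\alpha_n\sqrt{\sigma_n}$ is at most $\frac12\sigma_n+M\alpha_n^2$. Now (2.3) and (2.4) yield (ii).

In (iii), $u_n\rightharpoonup w$ and $u_n-Tu_n\to0$, so $w\in F(T)$. For $y\in C$ we have $Q_ny\to y$. By (A2), (A5) and (1.2),
$$\phi(y,u_n)\le-\phi(u_n,Q_ny)+o(1)\le r_n^{-1}\langle Q_ny-u_n,u_n-x_n\rangle+o(1)\to0.$$
Thus $\phi(y,w)\le0$ by (A4), and $w\in EP(\phi)$ by Lemma 2.1. ∎

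For bounded $C$, let $\chi(C)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ in $H$ cover $C$.

**Lemma 2.5.** *Let $C$ be bounded and $\chi=\chi(C)$.*

(i) *There is a compact set $K\subset H$ with $d(y,K)\le\chi$ for all $y\in C$.*

(ii) *There are $y_j\in C$ with $y_j\rightharpoonup w\in C$ and $\liminf\|y_j-w\|\ge\chi$.*

*Proof.* Fix an orthonormal basis $\{e_i\}$. Let $R_m$ be the projection onto $\{e_1,\dots,e_m\}^\perp$, with $R_0=I$, and put $\chi_m=\sup_{y\in C}\|R_my\|$. A finite cover of radius $r$ gives $\lim\chi_m\le r$. Conversely, $C$ lies within $\chi_m$ of a bounded finite-dimensional set. Hence $\chi_m\downarrow\chi$, and
$$K=\{x:\ \|R_lx\|^2\le\chi_l^2-\chi^2\ \text{ for all }l\ge0\}$$
is compact and contains $0$.

Let $y\in C$. The inequality in (i) is clear if $\chi=0$ or $\|y\|\le\chi$. Otherwise, take the least $m$ with $\|R_my\|\le\chi$. Choose $t\in[0,1]$ so that $v=R_my+t\langle y,e_m\rangle e_m$ has norm $\chi$, and put $x=y-v$. For $l\ge m$ we have $R_lx=0$. For $l<m$ we have $R_ly=R_lx+v$ and $\langle R_lx,v\rangle\ge0$. Thus $x\in K$.

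For (ii), choose $y_j\in C$ with $\|R_jy_j\|\to\chi$, pass to a weakly convergent subsequence, and use $\|y_j-w\|\ge\|R_jy_j\|-\|R_jw\|$. ∎

We now prepare the lower bounds. Let $\Phi:H\to[0,\infty)$ be convex, with a $1$-Lipschitz gradient and a zero in $C$. For a fixed $f$, the *problem of $\Phi$* is given by
$$T=(I-\nabla\Phi)|_C,\qquad\phi(x,y)=\Phi(y)-\Phi(x).$$
The mapping $T$ is firmly nonexpansive by the Baillon–Haddad theorem, and hence demiclosed [3]. Conditions (A1)–(A5) hold, and $F(T)=EP(\phi)=C\cap\Phi^{-1}(0)$. Two functions whose difference is constant on a finite-dimensional subspace $V$ give the same sections on all subspaces of $V$.

We arrange the integers $k\ge0$ in a tree with root $0$ and parent map $\pi$, in one of two ways.

(T1) $\pi(2i-1)=\pi(2i)=2i-2$ for $i\ge1$. There is one infinite branch, $0,2,4,\dots$.

(T2) $\pi(1)=0$, and $\pi(l+2)=\pi(l+4)=l$ for $l\equiv0,1\pmod4$. There are two infinite branches, $0,4,8,\dots$ and $0,1,5,9,\dots$.

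In both trees, all the remaining nodes are leaves.

**Lemma 2.6.** *Fix one of these trees. Let $p_k\in C$ and $\eta_k>0$ for $k\ge0$, and let $\{0\}=V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces. For $k\ge1$ put $c_k=p_k-p_{\pi(k)}$ and $h_k=c_k-P_{V_k}c_k$. Assume that $p_0,\dots,p_k\in V_{k+1}$ and*
$$\|h_k\|\ge\eta_{\pi(k)},\qquad\|c_k-h_k\|\le2^{-k-1}\|h_k\|.\tag{2.5}$$
*Assume also that $\sum\|c_k\|<\infty$ along each infinite branch, and let $B$ be the set of limits of $p_k$ along these branches. Then there are convex functions $\Phi_k:H\to[0,\infty)$, $1\le k\le\infty$, with $1$-Lipschitz gradients and the following properties.*

(a) *For finite $k$, the function $\Phi_k$ depends only on $p_i,V_i$ with $i\le k$ and $\eta_i$ with $i<k$. Its only zero is $p_k$.*

(b) *$\Phi_\infty-\Phi_k$ is constant on $V_{k+1}$.*

(c) *In the "linear version", all $\Phi_k$ are quadratic and $\Phi_\infty^{-1}(0)$ is the affine hull of $B$. In the "conic version", $\Phi_\infty^{-1}(0)$ is the convex hull of $B$.*

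*Proof.* Since $h_k\in V_{k+1}\cap V_k^\perp$, the $h_k$ are pairwise orthogonal. Put $s_i(y)=\langle y,h_i\rangle/\|h_i\|^2$ and, for $1\le k\le\infty$,
$$U_ky=y+\sum_{i\le k}s_i(y)(c_i-h_i).$$
Then $\|U_k-I\|\le\frac12$, and $U_kh_i=c_i$ for $i\le k$. For $l\ge1$ put
$$I_l=\{i\ge l:\ \pi(i)<l\},\qquad\kappa_l=2^{-l}\min\{1,\eta_0^2,\dots,\eta_{l-1}^2\}.$$
We have $l\in I_l\subset\{l,\dots,l+3\}$, so
$$\sum_l\kappa_l\le1,\qquad\sum_l\kappa_l\sum_{i\in I_l}\|h_i\|^{-2}\le4.\tag{2.6}$$
Let $Y_k$ be the closed linear span of $\{h_i:i\le k\}$ in the linear version, and the closed convex cone they generate in the conic version. Define
$$\Psi_k(y)=d(y,Y_k)^2+\sum_{l\le k}\kappa_l\Big(1-\sum_{i\in I_l,\ i\le k}s_i(y)\Big)^2,\qquad\Phi_k(x)=\tfrac1{40}\Psi_k\big(U_k^{-1}(x-p_0)\big).\tag{2.7}$$
By (2.6), $\Psi_k$ is finite and convex, with a $10$-Lipschitz gradient. As $\|U_k^{-1}\|\le2$, the gradient of $\Phi_k$ is $1$-Lipschitz.

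(a) A zero of $\Psi_k$ lies in $Y_k$, and its coordinates $s_1,\dots,s_k$ solve a triangular system with unit diagonal. So there is at most one zero. The path from $0$ to $k$ contains exactly one node of each $I_l$ with $l\le k$. Hence the sum of the $h_i$ along that path is a zero, and $U_k$ maps it to $p_k-p_0$.

(b) On $V_{k+1}$ we have $s_i=0$ for $i>k$. There, $U_\infty=U_k$ and $\Psi_\infty-\Psi_k=\sum_{l>k}\kappa_l$. The injective operator $U_k$ maps $V_{k+1}$ into itself, hence onto itself. Thus $U_\infty^{-1}=U_k^{-1}$ on $V_{k+1}$, and (b) follows because $p_0\in V_{k+1}$.

(c) Put $s_0=1$. Since $I_{l+1}=(I_l\setminus\{l\})\cup\pi^{-1}(l)$, the equations $\sum_{i\in I_l}s_i=1$, $l\ge1$, are equivalent to
$$s_l=\sum_{\pi(i)=l}s_i\qquad(l\ge0).$$
They say that $s_i$ vanishes at the leaves, that it is constant along each infinite branch after the root, and that these constants add up to $1$. In the conic version the constants must also be nonnegative. Applying $y\mapsto p_0+U_\infty y$ gives (c). ∎

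**Construction 2.7.** Given a section method, we choose the data of Lemma 2.6 in stages, starting from $p_0$, $\eta_0$ and $n_0=0$. At stage $k\ge1$:

- choose $p_k$ satisfying (2.5), and choose $\eta_k$;
- run the method on the problem of $\Phi_k$, and choose a time $n_k>n_{k-1}$;
- let $V_{k+1}$ be spanned by $V_k$, the points $p_0,\dots,p_k$, and the subspaces $W_1,\dots,W_{n_k}$ of this run.

By Lemma 2.6(b) and induction on the steps of the method, *the run on $\Phi_\infty$ coincides with the run on $\Phi_k$ up to time $n_k$, for every $k$.*

At a leaf, $\eta_k$ is irrelevant and may be taken to be $1$. For $k=1$, condition (2.5) only asks that $\|p_1-p_0\|\ge\eta_0$. For $k\ge2$, suppose that we have *candidates* $q_j\in C$ with
$$q_j\rightharpoonup p_{\pi(k)},\qquad\liminf_j\|q_j-p_{\pi(k)}\|>\eta_{\pi(k)}.\tag{2.8}$$
Since $P_{V_k}$ has finite rank, $p_k=q_j$ satisfies (2.5) for every large $j$.

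## 3. Main results

**Theorem 3.1.** *Assume (1.3). Let $z\in C$, $\delta_n=d(z,C_n)$ and $\nu\in\{1,2\}$, and consider the condition*
$$\lim_{n\to\infty}\ \sum_{k=1}^n\delta_k^\nu\prod_{j=k+1}^n(1-\alpha_j)=0.\tag{$G_\nu$}$$
*If $(G_1)$ holds, the sequences $x_n$ and $u_n$ of (1.2) converge strongly to $z$ for every problem with viscosity solution $z$. If $(G_2)$ holds, they do so for every such problem with $\phi=0$. When $C=H$ and the $C_n$ are linear subspaces, both converses are true.*

By Lemma 2.2, $(G_\nu)$ holds in particular when $\delta_n^\nu=o(\alpha_n)$.

*Proof.* Define $\varepsilon_1=0$ and $\varepsilon_{n+1}=(1-\alpha_n)\varepsilon_n+\delta_n^\nu$. Then $(G_\nu)$ means that $\varepsilon_n\to0$.

*Sufficiency.* In the notation of Lemma 2.4, put $\gamma_n=\varepsilon_n-d_n$. Then $\gamma_n\to0$ and
$$\theta_n=\gamma_{n+1}-\gamma_n+\alpha_n\varepsilon_n.\tag{3.1}$$
With $M$ from Lemma 2.4(i), set $\beta_n=(1+\Gamma_n)\exp(-M\gamma_n)$. Using $1+t\le e^t$, we get a constant $M'$ such that, for large $n$,
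$$\beta_{n+1}\le e^{-(1-\rho)\alpha_n/2}\beta_n+M'\alpha_n\le\big(1-\tfrac14(1-\rho)\alpha_n\big)\beta_n+M'\alpha_n.$$
Hence $\beta_{n+1}\le\max\{\beta_n,4M'/(1-\rho)\}$, and $\{x_n\}$ is bounded.

Next we show that
$$\mu_n=2\langle f(z)-z,x_n-z\rangle-\frac{\sigma_n}{2\alpha_n}$$
satisfies $\limsup\mu_n\le0$. Otherwise $\mu_n\ge c>0$ along a subsequence on which $x_n\rightharpoonup w$. Along it $\sigma_n=O(\alpha_n)$, so $w\in\Omega$ by Lemma 2.4(iii). This contradicts (2.1).

Now take $M$ from Lemma 2.4(ii) and put $\Delta_n=\Gamma_n-M\gamma_n$. By (3.1),
$$\Delta_{n+1}\le\big(1-2(1-\rho)\alpha_n\big)\Delta_n+\alpha_n\big(\mu_n+o(1)\big).$$
Lemma 2.2 gives $\Gamma_n\to0$, so $x_n\to z$. Lemma 2.4(ii) then gives $\sigma_n\to0$, so $u_n\to z$.

*Necessity.* Let $C=H$ and let the $C_n$ be subspaces. If some $\delta_n$ vanishes, $(G_\nu)$ is automatic. So assume that all $\delta_n>0$. Take $f\equiv z$ and put $t_n=\langle z-x_n,z\rangle$. In both problems below $\Omega=\mathbb Rz$, so by assumption $x_n,u_n\to z$. Write $P_{\mathbb Rz}u_n=\lambda_nz$. Then $\lambda_n\to1$ and
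$$\langle Q_n(u_n-\lambda_nz),z\rangle=\lambda_n\delta_n^2.\tag{3.2}$$

Case 1: $\nu=2$. Take $\phi=0$ and $T=P_{\mathbb Rz}$. Then $u_n=x_n$, and (3.2) gives
$$t_{n+1}=(1-\alpha_n)t_n+\big(\alpha_n+(1-\alpha_n)\omega\lambda_n\big)\delta_n^2.$$

Case 2: $\nu=1$. Take $T=I$ and $\phi(x,y)=\Phi(y)-\Phi(x)$, where $\Phi=d(\cdot,\mathbb Rz)$. For large $n$,
$$\Phi(u_n)^2=\|Q_n(u_n-\lambda_nz)\|^2+\lambda_n^2\delta_n^2>0,\qquad x_n-u_n=\frac{r_nQ_n(u_n-\lambda_nz)}{\Phi(u_n)}.$$
Since $x_n-u_n\to0$, eventually $\Phi(u_n)\le2\lambda_n\delta_n$. By (3.2), $\langle x_n-u_n,z\rangle\ge r_n\delta_n/2$. Thus $t_{n+1}\ge(1-\alpha_n)(t_n+r_n\delta_n/2)$.

In either case there is $c>0$ such that $c\varepsilon_{n+1}-t_{n+1}\le(1-\alpha_n)(c\varepsilon_n-t_n)$ for large $n$. As $t_n\to0$, Lemma 2.2 gives $\varepsilon_n\to0$. ∎

Condition $(G_\nu)$ involves the unknown solution. The next theorem shows that adaptivity cannot remove this dependence.

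**Theorem 3.2.** *Fix the sets $C_n$ and parameters satisfying (1.3). For an analytic set $Z\subset C$, the following are equivalent.*

(a) *$Z$ is covered by countably many compact subsets of $H$.*

(b) *There are $m_1<m_2<\cdots$ such that (1.2), with $C_{m_n}$ in place of $C_n$, converges strongly to $z$ for every problem whose viscosity solution $z$ lies in $Z$.*

(c) *There is a section method whose outputs converge weakly to some point of $\Omega$ for every problem whose viscosity solution lies in $Z$.*

*Proof.* Suppose $Z\subset\bigcup K_n$, with compact sets $K_1\subset K_2\subset\cdots\subset C$. By Dini's theorem we can choose increasing $m_n$ with $d(\cdot,C_{m_n})\le\alpha_n^2$ on $K_n$. Theorem 3.1 then gives (b). Clearly (b) implies (c).

Suppose that (c) holds and (a) fails. Let $N\subset Z$ be given by Lemma 2.3. Compact subsets of $\mathbb N^{\mathbb N}$ have empty interior, and $N$ is closed in $H$. So for $q\in N$ and $t>0$, the points of $N$ within distance $t$ of $q$ do not form a relatively compact set. They include a separated, weakly convergent sequence $q_j$, whose limit $p\in C$ satisfies
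$$\|p-q\|\le t,\qquad\|q_j-p\|\le2t,\qquad\liminf\|q_j-p\|>0.$$
We call $p$, together with this sequence, a *$t$-pivot of $q$*.

Choose distinct $q,q'\in N$, and put
$$D=\|q-q'\|,\qquad\tau=D/100,\qquad\tau_k=2^{-k}\tau,\qquad f\equiv a=2q-q'.$$
We use Construction 2.7 with the tree (T2), in the conic version.

Let $p_0$ be a $\tau_0$-pivot of $q$ and $p_1$ a $\tau_1$-pivot of $q'$. Every node $l$ of an infinite branch will carry a pivot $p_l$ with a sequence $q_j^l\in N$. We put $\eta_l=\frac12\liminf_j\|q_j^l-p_l\|$. In particular, $\eta_0\le\tau\le\|p_1-p_0\|$. The candidates for the children of $l$ are as follows.

- For the leaf $l+2$, the $j$th candidate is $q_j^l$.
- For the node $l+4$, the $j$th candidate is a $(\tau_{l+4}/j)$-pivot of $q_j^l$.

Both sequences satisfy (2.8), and both steps have length at most $3\tau_l$. Summing along the tree gives
$$\|p_k-q\|\le5\tau\quad(k\text{ even}),\qquad\|p_k-q'\|\le5\tau\quad(k\text{ odd}).\tag{3.3}$$

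If $k$ is a leaf, the problem of $\Phi_k$ has the unique solution $p_k\in Z$, so the outputs converge weakly to $p_k$. With $e=(q'-q)/D$, choose $n_k$ such that
$$|\langle\xi_{n_k}-p_k,e\rangle|\le\tau.\tag{3.4}$$
At the other stages take $n_k=n_{k-1}+1$.

Along the two infinite branches the steps are summable and $d(p_l,N)\le\tau_l$. Their limits $b,b'$ therefore lie in $N$, within $5\tau$ of $q,q'$ respectively. The problem of $\Phi_\infty$ has $\Omega=[b,b']$. Moreover,
$$\langle a-b,b'-b\rangle\le D^2\big(-1+\tfrac1{10}+\tfrac1{20}+\tfrac1{200}\big)<0.$$
Its viscosity solution is thus $P_\Omega a=b\in Z$, and (c) applies to it.

However, (3.4) holds for the run on $\Phi_\infty$ at every leaf. By (3.3), $\langle\xi_n-q,e\rangle$ is infinitely often at most $6\tau$ and infinitely often at least $94\tau$. So the outputs do not converge weakly, a contradiction. ∎

When $C$ is bounded, the best attainable accuracy can be computed exactly.

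**Theorem 3.3.** *Let $C$ be bounded.*

(i) *The least $E$ for which some section method satisfies $\limsup d(\xi_n,\Omega)\le E$ on every problem is*
$$E=\tfrac12\chi(C).$$
*The value is unchanged if we admit only problems of convex quadratic functions with a unique solution. It is also unchanged if we admit only $\phi=0$ and nonexpansive mappings $T:C\to C$ with a unique fixed point.*

(ii) *Let $f\equiv a\in C$. The least $E$ for which some section method satisfies $\limsup\|\xi_n-P_\Omega a\|\le E$ on every problem with this $f$ is $0$ if $C$ is compact, and $\frac12\sup_{v\in C}\|v-a\|$ otherwise.*

*Proof.* **Step 1: upper bounds.** Run (1.2) with any admissible sets $C_n$. Let $k(n)\in[n,2n]$ minimize $\|x_{k+1}-x_k\|$, and put $\bar x_n=x_{k(n)}$. This point is determined by the section on the span of $C_{2n}$. Lemma 2.4(ii) gives
$$\sigma_k\le2(\Gamma_k-\Gamma_{k+1})+o(1).\tag{3.5}$$
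Averaging over $[n,2n]$ shows that $\min_{n\le k\le2n}\sigma_k\to0$. Since $x_k\in C_k$, we have $\|x_{k+1}-x_k\|\le M(\alpha_k+\sqrt{\sigma_k})$. Hence $\|x_{k(n)+1}-x_{k(n)}\|\to0$.

It follows that $\Gamma_{k(n)}-\Gamma_{k(n)+1}\to0$, and (3.5) gives $\sigma_{k(n)}\to0$. By Lemma 2.4(iii), all weak cluster points of $\{\bar x_n\}$ lie in $\Omega$.

We use the identity
$$\big\|\tfrac12(x+y)-v\big\|^2=\tfrac14\|x-y\|^2+\langle x-v,y-v\rangle.\tag{3.6}$$
Write $\chi=\chi(C)$ and take $K$ from Lemma 2.5. For (i), choose $q_n\in K$ with $\|\bar x_n-q_n\|\le\chi$, and output $\xi_n=\frac12(\bar x_n+q_n)$. Every subsequence has a further subsequence on which $\bar x_n\rightharpoonup v\in\Omega$ and $q_n$ converges strongly. Along it, (3.6) gives $\limsup\|\xi_n-v\|\le\chi/2$. Thus $\limsup d(\xi_n,\Omega)\le\chi/2$.

For (ii), output $\xi_n=\frac12(\bar x_n+a)$. By (2.1) and (3.6) with $v=P_\Omega a$, the error has upper limit at most $\frac12\sup_{y\in C}\|y-a\|$. If $C$ is compact, Theorem 3.2 gives error $0$.

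For the lower bounds we may assume $\chi>0$. Fix $\tau\in(0,\frac14)$ and take $y_j\rightharpoonup w$ from Lemma 2.5(ii).

**Step 2: directions invisible to a section.** Put $\bar y=\sum_{j\ge1}2^{-j}y_j$ and $p_0=(1-\tau)w+\tau\bar y\in C$. We claim that for every finite-dimensional subspace $V$ there is $g$ with
$$g\perp V,\qquad p_0+g\in C,\qquad\|g\|\ge(1-2\tau)\chi.\tag{3.7}$$
Let $G_m=\operatorname{span}\{y_j-y_1:j\le m\}$. Perturbing the first $m$ coefficients of $\bar y$ shows that $\bar y+v\in C$ for all sufficiently small $v\in G_m$.

The increasing subspaces $P_VG_m$ are constant from some $m$ on. Each $y_j-w$ lies in the closure of $\bigcup_iG_i$, and $P_V(y_j-w)\to0$. So there are $v_j\in G_m$ with $v_j\to0$ and $P_Vv_j=P_V(y_j-w)$. For large $j$, the vector $g=(1-\tau)(y_j-w-v_j)$ satisfies (3.7), because
$$p_0+g=(1-\tau)y_j+\tau\big(\bar y-\tau^{-1}(1-\tau)v_j\big).$$

**Step 3: quadratic problems.** Suppose a method guarantees accuracy $E$ on the quadratic class in (i). Use Construction 2.7 with (T1), in the linear version. Put
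$$t_{2i-1}=1-2\tau,\qquad t_{2i}=2^{-i}\tau,\qquad\eta_{2i-2}=t_{2i}(1-2\tau)\chi.$$
At stage $k$, take $g_k$ from (3.7) with $V=V_k$, and set $p_k=p_{\pi(k)}+t_kg_k$. The weights along any path add up to at most $1-\tau$, so $p_k\in C$. Also $c_k=h_k=t_kg_k$, so (2.5) holds. Choose $n_k$ with $\|\xi_{n_k}-p_k\|\le E+1/k$.

The problem of $\Phi_\infty$ has the unique solution $b=\lim p_{2i}$. Applying the guarantee to it, we obtain
$$(1-2\tau)^2\chi\le\liminf_i\|p_{2i-1}-b\|\le E+\limsup_n\|\xi_n-b\|\le2E.$$
Letting $\tau\downarrow0$ gives $E\ge\chi/2$.

**Step 4: self-mappings.** For data chosen as in Step 3 we have $U_k=I$. For $1\le k\le\infty$, let $D_k$ be the closed convex set of points $p_0+y$ with $y\in Y_k$ and
$$s_i(y)\ge0\ \ (i\ge1),\qquad\sum_{i\in I_l}s_i(y)\le1\ \ (l\ge1),\qquad\sum_it_is_i(y)\le1-\tau.$$
It contains the zero of $\Phi_k$. Define the nonexpansive mapping
$$T_k=(I-\tau\nabla\Phi_k)P_{D_k}.$$

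At a point of $D_k$, (2.6) and (2.7) show that $-\nabla\Phi_k$ is a nonnegative combination of the $h_i$ whose coefficients add up to at most $\frac15$. So every value of $T_k$ has the form $p_0+\sum\lambda_ig_i$ with $\lambda_i\ge0$ and $\sum\lambda_i\le1$. Hence $T_k$ maps into $C$.

Let $p$ be the zero of $\Phi_k$. It is fixed by $T_k$. If also $T_kx=x$, then
$$\|x-p\|^2\le\|P_{D_k}x-p\|^2\le\|x-p\|^2-\|x-P_{D_k}x\|^2.$$
Thus $x\in D_k$ and $\nabla\Phi_k(x)=0$, so $x=p$.

Finally, $D_k\subset D_\infty\cap V_{k+1}$ and $P_{V_{k+1}}D_\infty\subset D_k$ for finite $k$. Therefore $P_{D_\infty}=P_{D_k}$ on $V_{k+1}$. By Lemma 2.6(b), $T_\infty$ and $T_k$ have the same section on $V_{k+1}$. Since $T_k$ depends only on the first $k$ stages, Step 3 can be repeated with the data $(T_k|_C,0)$ in place of the problem of $\Phi_k$. This completes (i).

**Step 5: the lower bound in (ii).** Suppose a method guarantees accuracy $E$. Let $v\in C$, $v\ne a$, and $D=\operatorname{diam}C$. Use (T2), in the linear version, with
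$$p_0=(1-\tau)a+\tau w,\qquad p_1=(1-\tau)v+\tau w,\qquad\eta_k=\min\{2^{-k-5}\tau\chi,\|p_1-p_0\|\}.$$
For $k\ge2$, take the candidates $p_{\pi(k)}+2^{-k}\tau(y_j-w)$. They lie in $(1-\tau)a+\tau C$ for even $k$ and in $(1-\tau)v+\tau C$ for odd $k$, and they satisfy (2.8). Choose $n_k$ with $\|\xi_{n_k}-p_k\|\le E+1/k$.

The limit along the even branch solves the problem of $\Phi_\infty$, so for that problem $\|P_\Omega a-a\|\le\tau D$. For odd $k$ we have $\|p_k-v\|\le\tau D$. As in Step 3, $\|v-a\|-2\tau D\le2E$. Let $\tau\downarrow0$ and take the supremum over $v$. ∎

We close with two corollaries and a remark on randomization.

**Corollary 3.4.** (i) *A section method that converges strongly (or weakly) to a solution of every problem on $C$ exists if and only if all bounded subsets of $C$ are relatively compact.*

(ii) *Let $C=H$, and let $X$ be a separable Banach space continuously embedded in $H$. Such a method exists for all problems with viscosity solution in $X$ if and only if the embedding is compact.*

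*Proof.* Apply Theorem 3.2 with $Z=C$ and with $Z=X$. The stated conditions clearly imply (a). Conversely, assume (a). By Baire's theorem in $C$, some relative ball of $C$ is relatively compact. By convexity, every bounded subset of $C$ lies in a dilation of that ball. By Baire's theorem in $X$, some ball of $X$ is relatively compact in $H$. ∎

**Corollary 3.5.** *Consider equations $Ax=y$, where $A$ is self-adjoint and injective, $0\le A\le I$, and $y\in A(H)$. No deterministic method that reads $P_WA|_W$ and $P_Wy$ on adaptively chosen finite-dimensional subspaces converges weakly to $A^{-1}y$ for all such equations.*

*Proof.* Suppose such a method exists. Use Construction 2.7 with $C=H$ and (T1), in the linear version. Put $p_0=0$, $\eta_{2i-2}=2^{-i}$ and
$$p_{2i-1}=p_{2i-2}+ig_{2i-1},\qquad p_{2i}=p_{2i-2}+2^{-i}g_{2i},$$
where $g_k$ is a unit vector orthogonal to $V_k$. Each $\Phi_k$, $k\le\infty$, is a convex quadratic with a unique minimizer, so $\nabla\Phi_k(x)=0$ is an equation of the stated kind. Weak convergence allows us to choose $n_k$ with $\|\xi_{n_k}\|\ge\|p_k\|-1$. The outputs for $\Phi_\infty$ are then unbounded, a contradiction. ∎

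**Remark 3.6.** The lower bounds also hold for randomized methods with almost sure guarantees, provided that the $W_n$ are drawn from a fixed countable family and that $W_n$ and $\xi_n$ are measurable for each problem. At stage $k$, choose $n_k$ so that the required inequality holds with probability at least $1-2^{-k}$. Then choose $V_{k+1}$ to contain $W_1,\dots,W_{n_k}$ with probability at least $1-2^{-k}$. By the Borel–Cantelli lemma, the run on the final problem almost surely satisfies these inequalities for all large $k$, which is all that the proofs use.
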